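# The Tail of the Kernel Determines the Sample Complexity of Smooth Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth sparse coding fits each code to a kernel-weighted neighborhood of a sample, with weights that sum to one. We ask how many samples are needed to learn a dictionary for this objective, uniformly over dimensions, bandwidths and distributions. We answer this for every nonincreasing radial kernel $\kappa$. Smoothing multiplies the usual sample complexity $\epsilon^{-2}$ by, essentially, the largest value of $\kappa(r)/\kappa(\sqrt2\,r)$ over the radii with $\kappa(r)\ge\epsilon^2$. The upper bound holds uniformly over dictionaries, and the lower bound holds for every learning algorithm. For a fixed dictionary size and up to logarithms, the sample complexity is $\epsilon^{-2}$ for the Cauchy kernel, $\epsilon^{-2\sqrt2}$ for the Laplace kernel and $\epsilon^{-4}$ for the Gaussian kernel. Compactly supported kernels, such as the tricube, need a number of samples exponential in the dimension.

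## 1 Introduction

Sparse coding represents each data sample by a few atoms of a learned dictionary. Balasubramanian, Yu and Lebanon [2] introduced a smooth version, in which the code of a sample must also reconstruct its neighbors. The neighbors are weighted by a kernel in feature space, and the weights of each neighborhood sum to one. They list the Gaussian, triangular, uniform and tricube kernels as options, and use the tricube in their experiments.

They also give a generalization bound of order $n^{-1/2}$, in which the kernel enters only through the logarithm of its $L_1$ norm. That bound concerns a simpler quantity than the training objective: the weights are not normalized, and the minimization over codes is moved inside the kernel average. In the training objective itself, all the terms are coupled. Each sample gives out a total weight of one, but it may receive far more, so a few rare samples can determine the codes of the whole data set.

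This suggests a question: *which kernels allow a dictionary to be learned from few samples, whatever the dimension and the bandwidth?* We show that the answer depends on how much the kernel drops between the radii $r$ and $\sqrt2\,r$. In high dimension, many points can lie at distance $r$ from one sample and at distance about $\sqrt2\,r$ from each other. Each of them then prefers that sample to any of the others by the factor $\kappa(r)/\kappa(\sqrt2\,r)$. We prove that no configuration is substantially worse than this one.

The contributions of this paper are: (1) a dimension-free bound on the weight that one sample can receive, (2) a generalization bound for the smooth sparse coding objective, which also allows the bandwidth to vary with location, (3) a lower bound for all learners in terms of the same kernel ratio, and (4) the resulting exact exponents for the standard kernels.

## 2 Related work

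For standard sparse coding with $K$ atoms in dimension $d$, Maurer and Pontil [8] proved a generalization bound of order $\sqrt{K\min(d,K)/n}$, up to logarithms and for a fixed $L_1$ budget. Vainsencher, Mannor and Bruckstein [14] obtained the order $\sqrt{dK/n}$ with a logarithmic dependence on the budget, and Gribonval et al. [6] treated general penalties. These results concern averages of independent losses, as does the extension of [14] in [2]. Our Lemma 3 adapts the factorization argument of [8].

Bounds on the weight received by a sample go back to Stone [12] for nearest neighbors. For kernels, see the covering lemma of Devroye and Krzyżak [5] and the work of Aldaz [1] on averaging operators. The constants in these covering arguments are exponential in the dimension. The appearance of heavily weighted samples in high dimension is known as hubness [10]. Our Lemma 1 combines Stone's idea with the classical observation, found in Rankin [11], that few unit vectors can make pairwise angles bounded away from and above a right angle.

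Slow rates for kernel sums have also been found in particular models, for density estimation [3] and for softmax attention [15]. Our question concerns the worst case over distributions and the best possible learner. We are not aware of earlier lower bounds for the smooth objective. To handle its dependent terms we use an inequality of Pisier [9].

## 3 Smooth Sparse Coding

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $B$ for the unit ball of $\mathbb R^d$, and $|\nu|$ for the mass of a measure $\nu$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. A *dictionary* is a matrix $D\in\mathbb R^{d\times K}$ whose columns lie in $B$. We fix $\lambda\ge1$, put $C_D=\{D\beta:\|\beta\|_1\le\lambda\}$, and let $\Pi_D$ be the nearest-point projection onto $C_D$.

A *kernel* is a nonincreasing function $\kappa:[0,\infty)\to[0,1]$ with $\kappa(0)=1$ that tends to zero at infinity. Given samples $x_1,\dots,x_n\in B$ and a bandwidth $h>0$, let

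$$k_{ij}=\kappa\Big(\frac{\|x_i-x_j\|}{h}\Big),\qquad w_{ij}=\frac{k_{ij}}{\sum_l k_{il}},\qquad \bar x_i=\sum_j w_{ij}x_j .$$

The objective of [2], minimized over the codes and divided by $n$, is

$$L_n(D)=\frac1n\sum_{i=1}^n\ \min_{\|\beta\|_1\le\lambda}\ \sum_{j=1}^n w_{ij}\|x_j-D\beta\|^2 .$$

Each term depends on its neighborhood through two moments. Put $\psi(y)=(y,\|y\|^2)$, and for a nonzero finite measure $\nu$ on $B$ put $T(\nu)=|\nu|^{-1}\int\psi\,d\nu$. If $T(\nu)=(z,v)$, expanding the square gives

$$\min_{\|\beta\|_1\le\lambda}\frac1{|\nu|}\int\|y-D\beta\|^2d\nu(y)=\ell_D(z,v):=v-\|z\|^2+\operatorname{dist}(z,C_D)^2. \tag{1}$$

This loss lies in $[0,1]$. Its gradient is $(-2\Pi_Dz,\,1)$, which has norm at most $\sqrt5$ for $z\in B$.

The samples are drawn independently from a distribution $P$ on $B$. The *test error* of $D$ on a fresh data set of size $m$ is $\bar L_m(D)=\mathbb E L_m(D)$. The minimax excess error is

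$$\mathcal E(n,m,d,h)=\inf_{\hat D}\ \sup_P\ \Big(\mathbb E\,\bar L_m(\hat D)-\min_D\bar L_m(D)\Big),$$

where $\hat D$ ranges over all learners that see $n$ samples. The *sample complexity* $n^*(\epsilon)$ is the least $N$ such that $\mathcal E(n,n,d,h)\le\epsilon$ for all $n\ge N$, all $d$ and all $h$. Section 6.3 explains why we take the training and test sets to have the same size.

### 3.1 The choice of smoothing kernel

For $0<\gamma\le1/4$ and $0<t\le1$, define the *tail ratios*

$$H^{\pm}_\gamma(t)=\sup\left\{\frac{\kappa(r)}{\kappa\big((1\pm\gamma)\sqrt2\,r\big)}\ :\ r\ge0,\ \kappa(r)\ge t\right\}\in[1,\infty].$$

The slack $\gamma$ lets us avoid any regularity assumption on $\kappa$. For the usual kernels it costs only logarithmic factors. Table 1 summarizes the outcome.

| Kernel | $\kappa(r)$ | Tail ratio as $\gamma\to0$, for small $t$ | Samples needed |
|---|---|---|---|
| Cauchy | $(1+r^2)^{-1}$ | at most $2$ | $\epsilon^{-2}$ |
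| Laplace | $e^{-r}$ | $t^{1-\sqrt2}$ | $\epsilon^{-2\sqrt2}$ |
| Gaussian | $e^{-r^2}$ | $t^{-1}$ | $\epsilon^{-4}$ |
| Exponential power | $e^{-r^\alpha}$ | $t^{1-2^{\alpha/2}}$ | $\epsilon^{-2^{1+\alpha/2}}$ |
| Tricube, triangular, uniform | zero for $r>1$ | $\infty$ | $e^{\Theta(d)}$ at small fixed $\epsilon$ |

*Table 1: Sample complexity for fixed $K$ and $\lambda$, up to logarithmic factors. Each entry is both an upper and a lower bound.*

## 4 The Weight Received by a Single Sample

We first bound the weight that a sample receives through kernel values of size at least $t$. The bound is deterministic, and each sample may use its own bandwidth.

**Lemma 1.** *Let $x_1,\dots,x_n\in\mathbb R^d$ and $h_1,\dots,h_n>0$. Put $k_{ij}=\kappa(\|x_i-x_j\|/h_i)$ and $w_{ij}=k_{ij}/\sum_lk_{il}$. Then for every $j$,*

$$\sum_{i:\,k_{ij}\ge t}w_{ij}\ \le\ \Lambda:=\frac2\gamma\,H^+_\gamma(t)\,(1+\log n).$$

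*Proof.* Translate so that $x_j=0$. Let $N_i\ge1$ be the number of indices $l$ with $\|x_l-x_i\|\le(1+\gamma)\sqrt2\,\|x_i\|$. If $k_{ij}\ge t$, each such $l$ has $k_{il}\ge k_{ij}/H^+_\gamma(t)$. Hence $w_{ij}\le H^+_\gamma(t)/N_i$, and it remains to bound $\sum_i1/N_i$.

Let $u_i=x_i/\|x_i\|$, with $u_i=0$ if $x_i=0$. Fix $N$ such that $A=\{i:N_i\le N\}$ is nonempty. Call an ordered pair $(i,l)\in A\times A$ *close* if $\langle u_i,u_l\rangle\ge-2\gamma$, and let $f$ be the fraction of pairs that are close. Then

$$0\le\frac1{|A|^2}\Big\|\sum_{i\in A}u_i\Big\|^2\le f-2\gamma(1-f),$$

so $f\ge\gamma$. If $(i,l)$ is close and $\|x_l\|\le\|x_i\|$, then $\|x_i-x_l\|^2\le(2+4\gamma)\|x_i\|^2$, so $l$ is counted in $N_i$. There are therefore at most $2N|A|$ close pairs, which gives $|A|\le2N/\gamma$.

It follows that the $a$-th smallest of the numbers $N_i$ is at least $\gamma a/2$. Summing the reciprocals proves the lemma. ∎

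## 5 Sample Complexity of Smooth Sparse Coding

Our main result bounds the sample complexity from both sides by the tail ratios.

**Theorem 1.** *For every kernel, every $K,\lambda\ge1$, every $0<\gamma\le1/4$ and every $0<\epsilon\le c\sqrt\gamma$,*

$$\frac{c}{\epsilon^2}\max\Big\{K,\ \gamma H^-_\gamma(C\epsilon^2/\gamma)\Big\}\ \le\ n^*(\epsilon)\ \le\ CA\log^5(A\lambda),\qquad A=\frac{K^2}{\gamma\epsilon^2}H^+_\gamma(c\epsilon^2).$$

We derive it in Section 5.3 from a generalization bound and a minimax lower bound.

### 5.1 Generalization bound

In this subsection the bandwidth may be any measurable function $h:B\to(0,\infty)$ fixed in advance. Row $i$ of the weights then uses $h(x_i)$.

**Theorem 2.** *Let $p=K\min(d,K)$ and $n\ge2$. For every distribution on $B$, every bandwidth function, every $0<\gamma\le1/4$ and every $0<t\le1$,*

$$\mathbb E\sup_D\big|L_n(D)-\bar L_n(D)\big|\ \le\ C\sqrt t+C\sqrt{\frac{p\,H^+_\gamma(t)\,\log^5(n\lambda)}{\gamma\,n}} .$$

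The proof uses Lemma 1 and the following two lemmas. The second is proved in the Appendix.

**Lemma 2 (Pisier [9]; see also [7]).** *Let $n\ge2$ and let $f$ map $\{-1,1\}^n$ into a Banach space $\mathcal X$. Let $\sigma,\delta$ be independent and uniform on $\{-1,1\}^n$, and let $\sigma^j$ be $\sigma$ with its $j$-th sign reversed. Then*

$$\mathbb E\|f(\sigma)-\mathbb Ef(\sigma)\|_{\mathcal X}\le C\log n\ \mathbb E\Big\|\sum_j\delta_j\big(f(\sigma)-f(\sigma^j)\big)\Big\|_{\mathcal X}.$$

**Lemma 3.** *Let $n\ge2$, $z_j,u_j\in B$ and $\xi\in\mathbb R^n$, and let $\delta_j$ be independent uniform signs. Then*

$$\mathbb E\sup_D\Big|\sum_{j=1}^n\delta_j\xi_j\langle\Pi_Dz_j,u_j\rangle\Big|\le C\|\xi\|\sqrt{p\log(n\lambda)} .$$

*Proof of Theorem 2.* We replace the kernel values below $t$ by their expectations. Lemma 1 then controls the influence of each sample on what remains.

**Step (i): small kernel values.** Split $k(x,y)=\kappa(\|x-y\|/h(x))$ into $k^{\rm hi}=k\,\mathbf 1_{\{k\ge t\}}$ and $k^{\rm lo}=k\,\mathbf 1_{\{k<t\}}$. Write $[y]$ for the unit mass at $y$, and define

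$$\nu_i=\sum_jk(x_i,x_j)\,[x_j],\qquad \tilde\nu_i=\sum_jk^{\rm hi}(x_i,x_j)\,[x_j]+(n-1)\,k^{\rm lo}(x_i,y)\,P(dy).$$

Then $nL_n(D)=\sum_i\ell_D(T(\nu_i))$. For $X=(x_1,\dots,x_n)$, put $F_D(X)=\sum_i\ell_D(T(\tilde\nu_i))$.

Let $S_i=\sum_{j\ne i}k^{\rm lo}(x_i,x_j)$ and $\bar S_i=\mathbb E[S_i\mid x_i]$. Since $k^{\rm hi}(x_i,x_i)=1$, we have $|\tilde\nu_i|\ge1+\bar S_i$. Moreover,

$$T(\nu_i)-T(\tilde\nu_i)=\frac1{|\tilde\nu_i|}\Big(\int\psi\,d(\nu_i-\tilde\nu_i)-T(\nu_i)\,(S_i-\bar S_i)\Big).$$

Given $x_i$, the integral and $S_i-\bar S_i$ are centered sums of independent terms. Their second moments are at most $2t\bar S_i$ and $t\bar S_i$ respectively. As $\|T(\nu_i)\|\le\sqrt2$,

$$\mathbb E\big[\|T(\nu_i)-T(\tilde\nu_i)\|\ \big|\ x_i\big]\le\frac{2\sqrt{2t\bar S_i}}{1+\bar S_i}\le\sqrt{2t}.$$

Each $\ell_D$ is $\sqrt5$-Lipschitz, so

$$\mathbb E\sup_D|L_n(D)-F_D(X)/n|\le\sqrt{10t}. \tag{2}$$

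**Step (ii): influences.** Let $c_j=\sum_{i\ne j}k^{\rm hi}(x_i,x_j)/|\tilde\nu_i|$ and $Z=\max_i|\nu_i|/|\tilde\nu_i|$. We have $\sum_jc_j\le n$, and Lemma 1 gives $c_j\le Z\Lambda$. Thus $\sum_jc_j^2\le n\Lambda Z$.

The summands of $S_i$ lie in $[0,1]$, so $\mathbb E[e^{S_i}\mid x_i]\le e^{2\bar S_i}$. Jensen's inequality gives $\mathbb E\max_i(S_i-2\bar S_i)_+\le\log(n+1)$. Since $|\nu_i|\le2|\tilde\nu_i|+(S_i-2\bar S_i)_+$ and $|\tilde\nu_i|\ge1$, we get $\mathbb EZ\le2+\log(n+1)$.

Let $X'$ be an independent copy of $X$, and let $X^{(j)}$ be $X$ with $x_j$ replaced by $x_j'$. Write $T_i$ and $T_i^{(j)}$ for $T(\tilde\nu_i)$ computed from $X$ and from $X^{(j)}$, and put

$$\xi_j=\sum_i\|T_i-T_i^{(j)}\| .$$

For $i\ne j$, the two versions of $\tilde\nu_i$ differ only in the point mass contributed by sample $j$. The convex hull of $\psi(B)$ has diameter at most $3$. Hence $\xi_j\le3(1+c_j+c_j')$, where $c_j'$ is $c_j$ computed from $X^{(j)}$. The variables $c_j$ and $c_j'$ have the same law, so

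$$\mathbb E\|\xi\|^2\le Cn\Lambda\log n. \tag{3}$$

**Step (iii): symmetrization.** For $\sigma\in\{-1,1\}^n$, let $X^\sigma$ have $j$-th entry $x_j$ if $\sigma_j=1$ and $x_j'$ otherwise. The pair $(X^\sigma,X^{-\sigma})$ has the law of $(X,X')$. Given $X$ and $X'$, apply Lemma 2 to $f(\sigma)=(F_D(X^\sigma))_D$, with the supremum norm over $D$. This gives

$$\begin{aligned}\mathbb E\sup_D|F_D(X)-\mathbb EF_D(X)|&\le\mathbb E\|f(\sigma)-f(-\sigma)\|_\infty\le2\,\mathbb E\|f(\sigma)-\mathbb E_\sigma f\|_\infty\\&\le C\log n\ \mathbb E\sup_D\Big|\sum_j\delta_j\big(F_D(X)-F_D(X^{(j)})\big)\Big|.\end{aligned}$$

Fix $X$ and $X'$. Integrating the gradient of $\ell_D$ along the segments from $T_i^{(j)}$ to $T_i$ yields

$$F_D(X)-F_D(X^{(j)})=a_j+2\xi_j\int\langle\Pi_Dz,u\rangle\,d\pi_j(z,u).$$

Here $|a_j|\le\xi_j$, the measure $\pi_j$ is a probability measure on $B\times B$, and neither depends on $D$. The terms $a_j$ contribute at most $\|\xi\|$ to the expectation over $\delta$. For the other terms, draw $(z_j,u_j)$ from $\pi_j$, move this expectation outside the supremum, and apply Lemma 3. With (3) we obtain

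$$\mathbb E\sup_D|F_D(X)-\mathbb EF_D(X)|\le C\log n\,\sqrt{p\log(n\lambda)}\,\sqrt{n\Lambda\log n}.$$

Divide by $n$ and use (2) twice, once for $L_n$ and once for its mean. ∎

### 5.2 Lower bound

The next theorem shows that the tail ratio limits every learner. We hide the information about the best dictionary in a fraction $q$ of the samples, and arrange that these samples receive most of the weight.

**Theorem 3.** *Let $0<\gamma\le1/4$, $r>0$ with $\kappa(r)>0$, and $R\ge2r$. Put $\theta=\sqrt\gamma\,r/R$ and $\kappa_-=\kappa((1-\gamma)\sqrt2\,r)$. Suppose that $d\ge3K+8\gamma^{-2}\log m$ and that $q$ satisfies*

$$1024\,\frac{K/m+\kappa_-+K\kappa(R)}{\kappa(r)}\ \le\ q\ \le\ \frac\theta{500}. \tag{4}$$

*Then, for $h=1/(2R)$ and every $n$,*

$$\mathcal E(n,m,d,h)\ge\frac\theta{200}\min\Big\{1,\sqrt{\frac K{nq}}\Big\}.$$

*Proof.* We work in the ball of radius $2$ with bandwidth $1/R$, and halve all lengths in Step (iii).

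**Step (i): the distributions.** Split the first $2K$ coordinates into $K$ planes, the $l$-th spanned by $e_{2l-1}$ and $e_{2l}$. Let $J$ be the linear map that exchanges these two vectors in every plane and vanishes on the remaining $d'=d-2K$ coordinates. Let $U$ be uniform on $\{\pm1/\sqrt{d'}\}^{d'}$, placed in those remaining coordinates. Put

$$a=\Big(1-\frac\gamma2\Big)\frac rR,\qquad b=\frac\theta2,\qquad\eta=\frac13\min\Big\{1,\sqrt{\frac K{nq}}\Big\}.$$

For $s\in\{-1,1\}^K$, a sample from $P_s$ is drawn as follows. Choose its *center* $g$ uniformly from $\{\pm e_1,\dots,\pm e_{2K}\}$, and let $l$ be the plane of $g$.

- With probability $1-q$, the sample is the *spoke* $g+aU$.
- With probability $q$, it is the *hub* $g+b\sigma Jg$, where $\sigma$ is a sign with mean $s_l\eta$.

We use three facts about the kernel values.

1. A spoke and a hub with the same center are at distance $\sqrt{a^2+b^2}\le r/R$, whatever the sign of the hub. Their kernel value is at least $\kappa(r)$.
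2. Two spokes with the same center have kernel value at most $\kappa_-$ unless $\langle U,U'\rangle>\gamma/2$. By Hoeffding's inequality, this exception has probability at most $e^{-d'\gamma^2/8}\le1/m$.
3. Samples with different centers are at distance at least $\sqrt2-2b\ge1$. Their kernel value is at most $\kappa(R)$.

Let $M_s=\mathbb E\,\bar x_1\bar x_1^\top$ for a data set of size $m$ from $P_s$. For $s=(1,\dots,1)$, the distribution is invariant under negating one plane, exchanging the two axes of one plane, permuting the planes, and signed permutations of the last $d'$ coordinates. The reflection $e_{2l}\mapsto-e_{2l}$ reverses $s_l$. The weights depend only on distances, so these symmetries force

$$M_s=\bigoplus_{l=1}^K\begin{pmatrix}\mu&s_l\Delta\\ s_l\Delta&\mu\end{pmatrix}\ \oplus\ \mu'I_{d'},$$

where $\mu,\mu',\Delta$ do not depend on $s$.

**Step (ii): the spectral gap.** We show that

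$$2K\Delta\ge b\eta\qquad\text{and}\qquad\mu'\le\mu. \tag{5}$$

Take $s=(1,\dots,1)$ and let $g$ be the center of $x_1$. If $x_1$ is a spoke, call the hubs with center $g$ *near*. If $x_1$ is a hub, no hub is near. Let $W$ be the total weight that $x_1$ gives to near hubs, and let $W'$ be the weight that it gives to all other hubs $x_j$ with $j\ne1$.

Condition on $x_1$ being a spoke. The number $N$ of near hubs is binomial, and (4) gives $\mathbb EN\ge mq/(8K)\ge128$. Let $S$ be the sum of $k_{1j}$ over all $j$ that are not near hubs, including $j=1$. By facts 2 and 3 and by (4),

$$\mathbb ES\le2+m\kappa_-/K+m\kappa(R)\le\kappa(r)\,\mathbb EN/64 .$$

Chebyshev's inequality gives $\mathbb P(N<\mathbb EN/2)\le1/32$. Outside this event, fact 1 gives $1-W\le2S/(\kappa(r)\mathbb EN)$, and the right side has mean at most $1/32$.

Next let $N'$ be the number of hubs that are not near. By facts 1 and 3,

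$$W'\le\frac{\kappa(R)}{\kappa(r)}\cdot\frac{N'}{1+N}.$$

Given $N+N'$, the variable $N$ is binomial with success probability $1/(4K)$. The conditional mean of $1/(1+N)$ is therefore at most $4K/(N+N'+1)$. So $W'$ has mean at most $4K\kappa(R)/\kappa(r)\le q$. Removing the conditioning on $x_1$, we obtain

$$\mathbb E(1-W)\le q+\tfrac1{16}\le\tfrac18,\qquad\mathbb EW'\le2q. \tag{6}$$

These bounds hold whatever the mean of the signs.

Every sample satisfies $|\langle x_j,g\rangle|\le1$, and near hubs satisfy $\langle x_j,g\rangle=1$. Thus $\langle\bar x_1,g\rangle\ge2W-1$. This gives $2K\mu\ge(\mathbb E\langle\bar x_1,g\rangle)^2\ge9/16$, whereas $\mu'\le a^2/d'\le1/(4K)$. Hence $\mu'\le\mu$.

For the first part of (5), let $Q=\bar x_1^\top J\bar x_1$. Give every sample an independent sign $\sigma_j$ of mean $\tau\in[0,\eta]$, which is ignored for spokes, and let $\varphi(\tau)=\mathbb EQ$. Then $\varphi(\eta)=2K\Delta$, and $\varphi(0)=0$ by reflection symmetry. Writing $Q_j^\pm$ for $Q$ with $\sigma_j$ set to $\pm1$, we have

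$$\varphi'(\tau)=\frac12\sum_j\mathbb E\,(Q_j^+-Q_j^-).$$

Only hubs contribute to this sum, and there are three cases.

*Near hubs.* By fact 1, the sign $\sigma_j$ does not affect the weights in row $1$. The two values of $\bar x_1$ therefore have the form $y\pm bw_{1j}Jg$. Since $\langle Jg,g\rangle=0$, we get $Q_j^+-Q_j^-=4bw_{1j}\langle\bar x_1,g\rangle$. Using $W(2W-1)\ge1-3(1-W)$ and (6), the near hubs contribute

$$2b\,\mathbb E\big[W\langle\bar x_1,g\rangle\big]\ge2b\big(1-3\,\mathbb E(1-W)\big)\ge\tfrac54b .$$

*Other hubs with $j\ne1$.* Let $w_{1j}^\pm$ be the two values of $w_{1j}$. The corresponding values of $\bar x_1$ are within $4w_{1j}^\pm$ of the average computed without $x_j$. The function $z\mapsto z^\top Jz$ is $4$-Lipschitz on the ball of radius $2$, so $|Q_j^+-Q_j^-|\le16(w_{1j}^++w_{1j}^-)$. Each sign has probability at least $1/3$, so this is at most $48$ times the mean of $w_{1j}$ over $\sigma_j$. These hubs contribute at least $-24\,\mathbb EW'\ge-48q$.

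*The index $j=1$.* The sample $x_1$ is a hub with probability $q$, and $|Q|\le4$. This term contributes at least $-4q$.

As $q\le b/250$, we conclude that $\varphi'(\tau)\ge\frac54b-52q\ge b$. Integrating over $[0,\eta]$ proves (5).

**Step (iii): reduction to testing.** Halve the data and the bandwidth. This preserves the weights and divides $M_s$ by $4$. Let $v_l^\pm=(e_{2l-1}\pm e_{2l})/\sqrt2$. For a dictionary $D$, let $V$ be the orthogonal projection onto its column span. By (1),

$$\ell_D(z,v)\ge v-\|Vz\|^2 .$$

For the dictionary $(v_1^{s_1},\dots,v_K^{s_K})$, equality holds at $z=\bar x_1$. Indeed, every sample has a nonzero inner product with at most one of these atoms, so $\sum_l|\langle v_l^{s_l},\bar x_1\rangle|\le1\le\lambda$ by convexity.

By (5), $M_s$ has the eigenvalue $\mu+\Delta$ on the vectors $v_l^{s_l}$, and all its other eigenvalues are at most $\mu$. Since $V$ has rank at most $K$,

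$$\bar L_m(D)-\min_{D'}\bar L_m(D')\ \ge\ \frac14\Big(K(\mu+\Delta)-\operatorname{tr}(VM_s)\Big)\ \ge\ \frac{b\eta}{8K}\Big(K-\sum_l\|Vv_l^{s_l}\|^2\Big). \tag{7}$$

We finish with Assouad's argument [13]. If $s$ and $s'$ differ in one coordinate, then

$$\mathrm{KL}(P_s^{\otimes n}\,\|\,P_{s'}^{\otimes n})=\frac{nq}K\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3nq\eta^2}K\le\frac13 .$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Draw $s$ uniformly, let $V$ come from the learner's output, and put $A_l^\pm=\|Vv_l^\pm\|^2\in[0,1]$. Then $\sum_l(A_l^++A_l^-)\le K$ and $\mathbb E[s_l(A_l^+-A_l^-)]\le1/2$. Hence

$$\mathbb E\sum_lA_l^{s_l}=\frac12\,\mathbb E\sum_l\Big(A_l^++A_l^-+s_l(A_l^+-A_l^-)\Big)\le\frac{3K}4. \tag{8}$$

By (7), the excess error averaged over $s$ is at least $b\eta/32=\theta\eta/64$. ∎

### 5.3 Proof of Theorem 1

The expected excess error of a minimizer of $L_n$ is at most twice the bound in Theorem 2. Taking $t=c\epsilon^2$ and using $p\le K^2$ gives the upper bound.

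For the lower bound $cK/\epsilon^2$, use the distributions of Theorem 3 with $q=1$, $b=1/8$ and $d=2K$. They have finite support, so $\bar x_1\to x_1$ as $h\to0$. Since $x_1^\top Jx_1=2b\sigma_1$, we have $2K\Delta\ge b\eta$ for small $h$. Step (iii) then gives excess error at least $\frac1{768}\min\{1,\sqrt{K/n}\}$. Thus $n^*(\epsilon)\ge cK/\epsilon^2$.

Now let $t=C\epsilon^2/\gamma\le1$, and put $G_0=4\cdot10^6K/\sqrt\gamma$. If $H^-_\gamma(t)\le G_0$, the bound just proved suffices. Otherwise take any $G$ with $G_0\le G<H^-_\gamma(t)$. There is an $r>0$ with $\kappa(r)\ge t$ and $\kappa_-\le\kappa(r)/G$. Choose

$$R=2r,\qquad n=m=\lceil G/t\rceil,\qquad q=3072K/G .$$

Since $\kappa(R)\le\kappa_-$, condition (4) holds. Also $K/(nq)\ge t/6144$. For large $d$, Theorem 3 gives excess error at least a constant multiple of $\sqrt{\gamma t}$, which exceeds $\epsilon$ when $C$ is large. Hence $n^*(\epsilon)\ge G/t$. Let $G$ increase to $H^-_\gamma(t)$. ∎

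## 6 Comparison of Kernels

### 6.1 Polynomial and exponential tails

For the Cauchy kernel, $H^+_{1/4}(t)\le4$ for all $t$. Theorem 2 with $t=1/n$ then recovers the rate of standard sparse coding, up to logarithms. Exponential tails change the exponent.

**Corollary 1.** *Let $\kappa(r)=e^{-r^\alpha}$ with $\alpha>0$, and let $\epsilon\le c$. Up to constants and powers of $\log(K\lambda/\epsilon)$, both depending only on $\alpha$,*

$$K\,\epsilon^{-2^{1+\alpha/2}}\ \lesssim\ n^*(\epsilon)\ \lesssim\ K^2\,\epsilon^{-2^{1+\alpha/2}} .$$

*Proof.* Here $H^\pm_\gamma(t)=t^{\,1-(1\pm\gamma)^\alpha2^{\alpha/2}}$. Take $\gamma=1/\log(1/\epsilon)$. For $t\ge c\epsilon^2$, both ratios are within a factor depending only on $\alpha$ of $t^{1-2^{\alpha/2}}$. Theorem 1 gives the upper bound.

For the lower bound, put $\rho=(2^\alpha+\log K)^{1/\alpha}$, $\theta=\sqrt\gamma/\rho$ and $t=C\epsilon^2/\theta^2$. Suppose that $t\le1/e$ and that $G=H^-_\gamma(t)$ is at least $2\cdot10^6/\theta$. Choose $r\ge1$ with $\kappa(r)=t$, and let $R=\rho r$. Then $K\kappa(R)\le\kappa(2r)\le\kappa_-=t/G$. Condition (4) therefore holds with $n=m=\lceil KG/t\rceil$ and $q=3072/G$. Theorem 3 gives excess error at least a constant multiple of $\theta\sqrt t$, which exceeds $\epsilon$ for large $C$. So $n^*(\epsilon)\ge KG/t$, as required.

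If either supposition fails, then $1/\epsilon$ is bounded by a constant times a power of $\log(K/\epsilon)$. The bound $cK/\epsilon^2$ suffices in that case. ∎

### 6.2 Compact support

**Corollary 2.** *Let $\kappa$ be positive on $[0,1)$ and zero on $(1,\infty)$. There is $c_\kappa>0$ such that the following holds for $h=5/16$ and $K/c_\kappa\le n\le e^{c_\kappa d}$.*

*(a) If $d\ge6K$, then $\mathcal E(n,n,d,h)\ge c_\kappa$.*

*(b) If $\lambda=1$ and $K\ge2$, then $\mathcal E(n,n,d,h)\ge c_\kappa/K$. This includes over-complete dictionaries.*

*Proof.* Take $\gamma=0.1$, $r=0.8$ and $R=1.6$, so that $\kappa_-=\kappa(R)=0$. Part (a) is Theorem 3 with $m=n$ and $q=1024K/(n\kappa(0.8))$.

For (b), we tie down $K-1$ atoms and apply the one-atom construction to the last. Let $\zeta<1/2$ be a constant chosen below, and put $\omega=\zeta^4/(16K)$. In the last $\lfloor d/2\rfloor$ coordinates, choose unit vectors $y_1,\dots,y_{K-1}$ with pairwise inner products at most $1/2$ in absolute value. Normalized random sign vectors show that this is possible, since $K\le e^{c_\kappa d}$.

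With probability $1-\omega$, a sample is a uniformly chosen $y_l$. With probability $\omega$, it is drawn from the halved one-atom distribution $P_s$, $s=\pm1$, built in the other coordinates with

$$q=\frac{2048}{n\omega\,\kappa(0.8)},\qquad\eta=\frac1{3\sqrt{n\omega q}} .$$

The constant $\eta$ depends only on $\kappa$. The kernel vanishes between $y_l$ and every other point of the support.

Given that $x_1$ comes from $P_s$, the number $m$ of samples from $P_s$ is at least $n\omega/2$, except with probability $p_0\le4/(n\omega)$. For such $m$, the hypotheses of Theorem 3 with one atom hold when $c_\kappa$ is small. For a vector $v$ that is zero or a unit vector, put

$$\Gamma_s(v)=\mathbb E\big[\langle v_1^s,\bar x_1\rangle^2-\langle v,\bar x_1\rangle^2\ \big|\ x_1\text{ comes from }P_s\big]\le1 .$$

The second inequality in (7) gives $\Gamma_s(v)\ge\frac{b\eta}8\big(1-\langle v,v_1^s\rangle^2\big)-2p_0$.

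Compare a dictionary $D$ with $D^*=(y_1,\dots,y_{K-1},v_1^s)$, whose test error is at most $\omega$. There are two cases.

- Some $y_l$ has inner product at most $1-\zeta^2/2$ in absolute value with every atom of $D$. Since $\lambda=1$, we have $\operatorname{dist}(y_l,C_D)\ge\zeta^2/2$. The test error of $D$ is then at least $\zeta^4/(8K)=2\omega$. Put $v=0$.
- Otherwise each $y_l$ is within $\zeta$ of an atom, up to sign, and these atoms are distinct. Replacing them by the vectors $\pm y_l$ changes each loss by at most $2\zeta$. Let $v$ be the normalized component of the remaining atom orthogonal to all the $y_l$, or zero if that component vanishes.

In both cases $v$ is a function of $D$ alone, and

$$\bar L_n(D)-\bar L_n(D^*)\ge\omega\,(\Gamma_s(v)-2\zeta).$$

The two training distributions have KL divergence at most $3n\omega q\eta^2=1/3$, so (8) applies to $v$. The average excess error is therefore at least $\omega(b\eta/32-2p_0-2\zeta)$. Choose $\zeta=b\eta/256$, and choose $c_\kappa$ so small that $p_0\le\zeta$. The bound becomes $\omega b\eta/64$, which is a constant multiple of $1/K$. ∎

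Exponentially many samples also suffice. The samples that give weight to $x_j$ lie in a ball of radius $h$, which can be split into $9^d$ cells of diameter at most $h/2$. Each cell gives $x_j$ a total weight of at most $1/\kappa(1/2)$. This is the usual covering argument [5], and it allows us to take $\Lambda=9^d/\kappa(1/2)$ in the proof of Theorem 2.

The bandwidth in Corollary 2 is constant, so the kernel's $L_1$ norm as defined in [2] is bounded. Consequently, a generalization bound of the form proved there cannot hold for the objective $L_n$.

### 6.3 Larger test sets

One might hope to control the test error on a data set much larger than the training set. This fails even for the Gaussian kernel. In Theorem 3 take $\gamma=0.1$, $\kappa(r)=n^{-2}$, $R=2r$ and any $m\ge n^3$. Then $\kappa_-/\kappa(r)=n^{-1.24}$, so $q=3072K/n$ satisfies (4) once $n\ge CK$. Every learner therefore has constant worst-case excess error when $d\ge3K+800\log m$.

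## 7 Discussion and Future work

We have shown that the cost of smoothing, in the worst case over dimensions and bandwidths, is governed by the ratio $\kappa(r)/\kappa(\sqrt2\,r)$. By this criterion, polynomial tails cost only logarithmic factors, exponential tails change the exponent of $\epsilon$, and compact support makes the cost exponential in the dimension. The upper bound is unchanged if the bandwidth varies with location, an extension suggested in [2]. These are statements about learning the smoothed objective in the worst case. They do not rank kernels by classification accuracy on a given data set.

Several questions remain. Our bounds determine the exponent of $\epsilon$ for the kernels in Table 1, but not the dependence on $K$, where Corollary 1 leaves a gap between $K$ and $K^2$. The lower bounds with exact exponents use $d\ge3K$, and only Corollary 2(b) covers over-complete dictionaries. Theorem 2 requires a bandwidth function fixed in advance, so nearest-neighbor bandwidths need a further argument. Finally, we analyzed the optimal $L_1$-constrained codes. The marginal regression codes of [2] are discontinuous in $\bar x_i$, and our proof does not apply to them.

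## Appendix: Proof of Lemma 3

We may replace the signs $\delta_j$ by standard Gaussians $g_j$, at the cost of a factor $\sqrt{\pi/2}$. Let $d_0=\min(d,K)$. Following [8], write $D=UA$, where $U\in\mathbb R^{d\times d_0}$ has orthonormal columns and $A\in\mathbb R^{d_0\times K}$ is a dictionary. Then

$$\langle\Pi_Dz,u\rangle=\langle\Pi_A(U^\top z),U^\top u\rangle .$$

**A net for $A$.** Suppose that corresponding columns of $A$ and $A'$ are within $\rho$. Then $C_A$ and $C_{A'}$ are within Hausdorff distance $\lambda\rho$. For $\|y\|\le1$, the variational inequality for projections gives

$$\langle y-\Pi_Ay,\ \Pi_{A'}y-\Pi_Ay\rangle\le\lambda\rho,$$

and the same holds with $A$ and $A'$ exchanged. Adding the two inequalities gives $\|\Pi_Ay-\Pi_{A'}y\|^2\le2\lambda\rho$.

Take $\rho=1/(2n\lambda)$. We may then restrict $A$ to a net of size $N\le(1+4n\lambda)^p$. This changes the expected supremum by at most $n^{-1/2}\sum_j|\xi_j|\le\|\xi\|$.

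**The supremum over $U$.** Fix $A$, and let $g_j',g_j''$ be independent standard Gaussian vectors in $\mathbb R^{d_0}$. Define

$$G_U=\sum_jg_j\xi_j\langle\Pi_A(U^\top z_j),U^\top u_j\rangle,\qquad G_U'=\sqrt2\sum_j\xi_j\big(\langle g_j',U^\top z_j\rangle+\langle g_j'',U^\top u_j\rangle\big).$$

The map $\Pi_A$ is $1$-Lipschitz and fixes the origin, so the increments of $G$ have variance at most that of the increments of $G'$. The Sudakov–Fernique inequality and the Cauchy–Schwarz inequality give

$$\mathbb E\sup_UG_U\le\mathbb E\sup_UG_U'\le\sqrt{2d_0}\ \mathbb E\Big\|\sum_j\xi_j\big(z_jg_j'^\top+u_jg_j''^\top\big)\Big\|_F\le2d_0\|\xi\| .$$

**The maximum over the net.** For each $A$, the variables $\sup_UG_U$ and $\sup_U(-G_U)$ have the same law, and both are $\|\xi\|$-Lipschitz functions of $(g_j)$. By Gaussian concentration [4], the maximum of these $2N$ variables has mean at most

$$2d_0\|\xi\|+\|\xi\|\sqrt{2\log(2N)} .$$

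Since $d_0\le\sqrt p$ and $\log(2N)\le Cp\log(n\lambda)$, the lemma follows. ∎
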